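# Sharp Limits of Region-Merging Evolution Equations as Solvers of Two-Dimensional Estimation Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pollak, Willsky, and Huang showed that a region-merging diffusion equation exactly solves three total variation (TV) problems in one dimension, and used it as an approximate solver for images. We determine how good such an approximation can be. On a square image with $N$ pixels and four-neighbor TV, the worst-case approximation ratios of their equation have order $N$ for TV-constrained maximum likelihood estimation, $N^{1/3}$ for the Bouman–Sauer problem, and $N^{1/2}$ for the Rudin–Osher–Fatemi problem. No continuous evolution that only merges regions improves these orders. If $S\le N$ pairs of adjacent pixels may split, the best ratios have order $M^2$, $M^{2/3}$, and $M$, where $M=\min(\sqrt N,N/S)$.**

**White Gaussian noise of any fixed variance is enough to cause failure. For a class of smooth images that includes all those whose maximum is not attained on the border, every merging evolution stopped at the true TV is inconsistent, although the exact maximum likelihood estimate is consistent. Under the same TV constraint, the smallest mean squared error attainable with $S\le N^{3/4}/\log^2N$ splits has order $\min(1,N/S^2)$.**

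***Index Terms*—Approximation ratio, estimation, lower bounds, region merging, scale-space, SIDE, total variation.**

## I. Introduction

Region merging is an attractive way to restore a signal, because each step makes the problem smaller and no step is revisited. In one dimension (1-D), this economy costs nothing. Pollak, Willsky, and Huang [9] proved that a stabilized inverse diffusion equation (SIDE) [10], which only merges regions, exactly solves three problems: maximum likelihood (ML) estimation under a total variation (TV) constraint, the Bouman–Sauer problem [13], and the Rudin–Osher–Fatemi problem [11]. See also [14]. They noted that exactness is lost in two dimensions (2-D), and presented experiments in which the equation remains a good approximate solver.

The obstruction is understood qualitatively. Regions of the exact 2-D solution can split as the regularization grows [4]. Hoefling [5] detects these splits by maximum flow computations, and also gives a faster approximate algorithm. In [8], an explicit example shows that jump sets on graphs need not evolve monotonically. In [3], weights are designed so that no split occurs. Exact 2-D solutions can be computed by parametric maximum flow [1], and they attain the minimax mean squared error $N^{-1/2}$, up to logarithms, for images of bounded variation [2], [6], [12]. We know of no earlier bound on how much is lost in these three problems by refusing to split.

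The goal of this paper is to measure that loss, and the number of splits needed to repair it. Our lower bounds use only the fact that two adjacent intensities cannot exchange order without first becoming equal. They therefore hold for every force function and every merging order. For worst-case data they are sharp, and the SIDE attains them.

Section II summarizes the results, and Section III gives the definitions. Section IV derives the properties of the SIDE that survive in 2-D. We treat worst-case data in Section V and white Gaussian noise in Section VI. Section VII lists what remains open.

## II. Summary of Results

### A. Worst-Case Data

Table I gives the worst-case ratio between the objective value reached and the optimal one. Every entry is both an upper and a lower bound, up to absolute constants. In particular, a bounded ratio requires a constant fraction of all adjacent pairs to split.

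TABLE I. Worst-Case Approximation Ratios, With $M=\min(\sqrt N,N/S)$

| Problem | 1-D SIDE [9] | 2-D SIDE, and best merging evolution | Best with $S\le N$ splits |
|---|---|---|---|
| TV-constrained ML | 1 | $N$ | $M^2$ |
| Bouman–Sauer | 1 | $N^{1/3}$ | $M^{2/3}$ |
| Rudin–Osher–Fatemi | 1 | $N^{1/2}$ | $M$ |

### B. Noisy Data

Noise gives many adjacent pairs the wrong order. The level lines of a merging evolution must go around these pairs, which makes them too long by a constant factor. To meet the true TV, the evolution must then distort the image itself. Proposition 5 and Corollary 2 quantify this for smooth images whose gradient is, at some interior point, nonzero and parallel to an axis.

Table II shows an example in which no stopping rule closes the gap.

TABLE II. Mean Squared Error for a Smooth Vertical Edge of Unit Height, With Noise Level $\sigma=N^{-1/2}$

| Estimate | Error per pixel |
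|---|---|
| Exact ML, constrained to the true TV | $O(\sigma^2N^{-1/2}\log N)$ |
| Unprocessed data | $\sigma^2$ |
| Any merging evolution, any stopping rule | $\Omega(\sigma^2)$ |
| Any merging evolution, stopped at the true TV | $\Omega(N\sigma^2)$ |

## III. Background, Notation, and Definitions

### A. Notation in 2-D

Images have $N=n^2$ pixels, with $n\ge2$, and $u_{ij}$ is the intensity of $\mathbf u$ in row $i$ and column $j$. A *link* is a pair $\{p,q\}$ of horizontally or vertically adjacent pixels, and
$$\mathrm{TV}(\mathbf u)=\sum_{\text{links }\{p,q\}}|u_p-u_q|.$$
The Euclidean norm is $\|\cdot\|$, and the mean intensity is $\bar u$. A subscript $Q$ restricts these quantities to the pixels, or links, inside a set $Q$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

Each pixel belongs to at most four links, so
$$\mathrm{TV}(\mathbf v)\le4\|\mathbf v\|_1\le4\sqrt{|Q|}\,\|\mathbf v\|\quad\text{if $\mathbf v$ vanishes outside }Q.\tag{1}$$
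A link *crosses level* $s$ if exactly one of its two intensities exceeds $s$. The TV is the integral over $s$ of the number of such links.

Given data $\mathbf u^0$, the three problems of [9] are
$$\text{(ML)}\quad\min\|\mathbf u-\mathbf u^0\|^2\ \text{ subject to }\mathrm{TV}(\mathbf u)\le\nu,\tag{2}$$
$$\text{(BS)}\quad\min\|\mathbf u-\mathbf u^0\|^2+\lambda\,\mathrm{TV}(\mathbf u),\tag{3}$$
$$\text{(ROF)}\quad\min\mathrm{TV}(\mathbf u)\ \text{ subject to }\|\mathbf u-\mathbf u^0\|\le\delta.\tag{4}$$

### B. A SIDE in 2-D

A *region* is a maximal connected set of pixels of equal intensity. Starting from $\mathbf u(0)=\mathbf u^0$, the intensity $\mu_A$ of each region $A$ follows
$$\dot\mu_A=\frac1{|A|}\sum_{\text{links }\{p,q\}:\ p\in A,\ q\notin A}\operatorname{sgn}(u_q-u_p).\tag{5}$$
At a *hitting time*, neighboring regions reach the same intensity, and they are merged permanently.

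We use the stopping rules of [9]. For (2), stop as soon as the TV is at most $\nu$. For (3), stop at $t=\lambda/2$. For (4), stop when the distance to $\mathbf u^0$ reaches $\delta$. In each case, stop earlier if the image becomes constant.

### C. Splits and Reversals

An *evolution* is any continuous path of images starting at $\mathbf u^0$. A link *splits* if its two intensities are equal at some time and unequal later. A *merging evolution* is one in which no link splits. Every SIDE of [10] is an example.

An image $\mathbf u$ *reverses* a link if, for one labeling $p,q$ of its pixels,
$$u_p>u_q\quad\text{and}\quad u^0_p\le u^0_q.$$
We let $R(\mathbf u)$ be the number of reversed links.

## IV. Basic Properties of the 2-D SIDE

Our first proposition replaces questions about evolutions by questions about single images. The case of no splits is known; it is used in [9, Lemma 1] and in [3].

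*Proposition 1:* The least number of links that split in an evolution from $\mathbf u^0$ to $\mathbf u$ is $R(\mathbf u)$.

*Proof:* By the intermediate value theorem, every reversed link splits. Along the straight segment from $\mathbf u^0$ to $\mathbf u$, no other link does. ∎

Next, we extend [9, Propositions 2 and 3] to 2-D and add a convexity estimate.

*Proposition 2:* Let $\mathbf u(t)$ solve (5) with nonconstant data. Put $T(t)=\mathrm{TV}(\mathbf u(t))$, $r(t)=\|\mathbf u(t)-\mathbf u^0\|$, and $F=\|\mathbf u^0-\bar u^0\|$. The solution reaches the constant $\bar u^0$ at a finite time $t_f$. On $[0,t_f]$, $T$ strictly decreases, $r$ strictly increases, and $r^2+\lambda T$ is smallest at $\min(\lambda/2,t_f)$. Moreover,
$$r(t)\le F\,\bigl(1-T(t)/T(0)\bigr).\tag{6}$$

*Proof:* Let $P_t$ be the orthogonal projection that averages over the regions of $\mathbf u(t)$. Let $v_p=\sum_q\operatorname{sgn}(u_q^0-u_p^0)$, summed over the pixels linked to $p$.

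By Proposition 1, links between different regions retain their initial signs. The terms of $\mathbf v$ from links inside a region cancel on averaging. Hence $\dot{\mathbf u}=P_t\mathbf v$ and $T=-\langle\mathbf v,\mathbf u\rangle$. Since $P_tP_{t'}=P_t$ for $t'\le t$, we also have $P_t(\mathbf u(t)-\mathbf u^0)=tP_t\mathbf v$. Away from the hitting times, it follows that
$$\dot T=-\|P_t\mathbf v\|^2,\qquad r\dot r=t\|P_t\mathbf v\|^2,\qquad r\ge t\|P_t\mathbf v\|.\tag{7}$$

While $\mathbf u(t)$ is nonconstant, a region of maximal intensity is moving, so $P_t\mathbf v\ne0$. Thus $T$ decreases at a constant positive rate between hitting times. There are at most $N-1$ of these, so a constant image is reached. It equals $\bar u^0$ because $\mathbf v$ sums to zero. The monotonicity claims follow from (7), and the derivative of $r^2+\lambda T$ is $(2t-\lambda)\|P_t\mathbf v\|^2$.

Finally, (7) gives $\dot r\le r/t$, so $t/r$ is nondecreasing in $t$. Since $dr/dT=-t/r$, the quantity $r$ is a convex function of $T$. It lies below the chord joining its endpoints, which is (6). ∎

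A *fade* is an image $c+\theta(\mathbf u^0-\bar u^0)$ with $c\in\mathbb R$ and $0\le\theta\le1$.

*Corollary 1:* For each of (2)–(4), the output of the SIDE is at least as good as every feasible fade.

*Proof:* A fade has TV equal to $\theta T(0)$ and is at distance at least $(1-\theta)F$ from the data. By (6), the trajectory contains an image with the same TV and no greater distance. By Proposition 2, each stopping rule selects the best point of the trajectory. ∎

## V. Worst-Case Approximation in 2-D

Fix an integer $0\le S\le N$. Let $M=\min(n,N/S)$, with $M=n$ if $S=0$. For each of (2)–(4), divide the best objective value among feasible images with $R(\mathbf u)\le S$ by the unrestricted optimum. Let $\rho(S)$ be the supremum of this ratio over all data and parameters with a positive optimum.

*Proposition 3:* With absolute constants,
$$\rho_{\rm ML}(S)\asymp M^2,\qquad\rho_{\rm BS}(S)\asymp M^{2/3},\qquad\rho_{\rm ROF}(S)\asymp M.$$
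The worst-case ratios of the SIDE (5) have order $N$, $N^{1/3}$, and $N^{1/2}$, respectively.

The proof occupies this section. For $S=0$, all our upper bounds are achieved by fades. The claim about the SIDE therefore follows from Proposition 1 and Corollary 1. Every ratio is at least one, so in the lower bounds we may assume that $M$ exceeds a large absolute constant.

### A. A Brick Wall

One family of images gives all three lower bounds. Choose an even integer $k\ge16$ and an integer $w\ge1$ such that $L=kw\le M/12$.

Divide the columns into periods of length $L$, and each period into $k$ *cells* of width $w$. The last period may be incomplete. Let $\mathbf y$ equal $l$ on the $l$th cell of each period.

Group the rows into consecutive pairs. A *panel* is the intersection of a pair with a complete period. There are $\lfloor n/2\rfloor\lfloor n/L\rfloor\ge N/(6L)$ panels. In the upper row of each panel, join cells $(1,2),(3,4),\ldots,(k-1,k)$ into *bricks*. In the lower row, join cells $(2,3),\ldots,(k-2,k-1)$.

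Let $\mathbf u^0$ be any image with $\|\mathbf u^0-\mathbf y\|_\infty<1$ that strictly decreases from left to right along every brick. These images form an open set. The set is nonempty, since the brick $(l,l+1)$ can be given decreasing values between $l$ and $l+1$. We have
$$\|\mathbf y-\mathbf u^0\|^2\le N,\qquad\mathrm{TV}(\mathbf y)\le2N/w.\tag{8}$$
We claim that, in contrast, every $\mathbf u$ with $R(\mathbf u)\le S$ satisfies
$$\frac4{k^2}\|\mathbf u-\mathbf u^0\|^2+\mathrm{TV}(\mathbf u)\ge\frac N{96}.\tag{9}$$

Since $S\le N/M\le N/(12L)$, at least $N/(12L)$ panels contain no reversed link. Fix such a panel $P$. Along each of its bricks, $\mathbf u$ is nonincreasing.

Let $a_l$ and $b_l$ be the means of $\mathbf u$ over cell $l$ in the upper and lower rows. Put $c_l=(a_l+b_l)/2$ and $d_l=|a_l-b_l|$. We have $a_{l+1}\le a_l$ for odd $l$, and $b_{l+1}\le b_l$ for even $l<k$. In both cases $c_{l+1}-c_l\le(d_l+d_{l+1})/2$. Consequently, for $l\le k/2$,
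$$c_{l+k/2}-c_l\le\sum_{l'=1}^kd_{l'}\le\mathrm{TV}_P(\mathbf u)/w.$$

Suppose that $\mathrm{TV}_P(\mathbf u)<L/8$. Then this difference is less than $k/8$, while the corresponding difference for $\mathbf u^0$ is at least $k/2-2$. The means of $\mathbf u^0-\mathbf u$ over cells $l$ and $l+k/2$ of $P$ thus differ by at least $k/4$. Each of these cells has $2w$ pixels, so together they contribute at least $wk^2/16$ to the squared distance. Summing over $l$ gives $\|\mathbf u-\mathbf u^0\|_P^2\ge Lk^2/32$.

In all cases, therefore, $4k^{-2}\|\mathbf u-\mathbf u^0\|_P^2+\mathrm{TV}_P(\mathbf u)\ge L/8$. Summing over these panels proves (9).

### B. ML Estimation With a TV Constraint

*Lower bound:* Take $w=384$, $\nu=N/192$, and the largest permitted $k$, so that $k\asymp M$. By (8), the optimum is at most $N$. It is positive, because (9) with $\mathbf u=\mathbf u^0$ gives $\mathrm{TV}(\mathbf u^0)>\nu$. By (9), every feasible $\mathbf u$ with $R(\mathbf u)\le S$ has objective value at least $k^2N/768$.

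*Upper bound:* Let $\hat{\mathbf x}$ solve (2), and put $d=\|\hat{\mathbf x}-\mathbf u^0\|>0$. By (1), $\mathrm{TV}(\hat{\mathbf x}-\mathbf u^0)\le4nd$.

If $S\le n$, use the fade with $c=\bar u^0$ and $\theta=\nu/\mathrm{TV}(\mathbf u^0)$. Lemma 1 of the Appendix gives $F\le2\,\mathrm{TV}(\mathbf u^0)$. The distance from this fade to the data is therefore
$$(1-\theta)F\le2\bigl(\mathrm{TV}(\mathbf u^0)-\nu\bigr)\le8nd=8Md.$$

If $S>n$, observe that on a link reversed by $\hat{\mathbf x}$, the jump of $\hat{\mathbf x}$ is no larger than the jump of $\hat{\mathbf x}-\mathbf u^0$. These jumps thus sum to at most $4nd$. Lemma 2 of the Appendix, with $h=4nd/S$, gives a feasible image with at most $S$ reversals. Its distance from $\hat{\mathbf x}$ is at most $2hn=8Md$.

In both cases the ratio is at most $(1+8M)^2$.

### C. Bouman–Sauer Problem

*Lower bound:* Take $\lambda=w=k^2$ with the largest permitted $k$, so that $k\asymp M^{1/3}$. By (8), the optimum is at most $3N$. By (9), every $\mathbf u$ with $R(\mathbf u)\le S$ has objective value at least $k^2N/384$.

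*Upper bound:* Cut each side of the image into $\lfloor S/(2n)\rfloor+1$ intervals whose lengths differ by at most one. The resulting blocks have sides at most $3M$ and aspect ratio at most two. At most $S$ links join different blocks. Hence $R(\mathbf u)\le S$ whenever
$$\mathbf u=c_Q+\theta_Q(\mathbf u^0-\bar u^0_Q),\quad0\le\theta_Q\le1,\quad\text{on each block }Q.\tag{10}$$

Let $\mathbf y$ now be the solution of (3). Put $e_Q=\|\mathbf y-\mathbf u^0\|_Q$ and $\tau_Q=\mathrm{TV}_Q(\mathbf y)$. For any $\mathbf u$,
$$\mathrm{TV}(\mathbf u)\le\mathrm{TV}(\mathbf y)+\sum_Q\mathrm{TV}\bigl((\mathbf u-\mathbf y)1_Q\bigr).\tag{11}$$
Define $\mathbf u$ block by block:

- If $\tau_Q^2\le\lambda Me_Q$, set $\mathbf u=\bar y_Q$ on $Q$. By Lemma 1, $\|\mathbf u-\mathbf u^0\|_Q^2\le2e_Q^2+8\tau_Q^2$, and the term for $Q$ in (11) is at most $9\tau_Q$.
- Otherwise, set $\mathbf u=\mathbf u^0$ on $Q$. By (1), the term for $Q$ is at most $12Me_Q$.

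The objective value of $\mathbf u$ is then at most
$$\lambda\,\mathrm{TV}(\mathbf y)+\sum_Q\bigl[2e_Q^2+9\lambda\tau_Q+12\min(\tau_Q^2,\lambda Me_Q)\bigr].$$
Since
$$\min(\tau^2,\lambda Me)\le(\tau^2)^{1/3}(\lambda Me)^{2/3}=M^{2/3}(e^2)^{1/3}(\lambda\tau)^{2/3}\le M^{2/3}(e^2+\lambda\tau),$$
the ratio is at most $10+12M^{2/3}$.

### D. Rudin–Osher–Fatemi Problem

*Lower bound:* Take $k=28$, $w=\lfloor M/336\rfloor$, and $\delta^2=N$. By (8), the optimum is at most $2N/w$. By (9), every feasible $\mathbf u$ with $R(\mathbf u)\le S$ has $\mathrm{TV}(\mathbf u)\ge N/192$. In particular, no constant image is feasible, so the optimum is positive.

*Upper bound:* Let $\mathbf y$ solve (4), and use the same blocks. Put $Y_Q=\|\mathbf y-\bar y_Q\|_Q$ and $F_Q=\|\mathbf u^0-\bar u_Q^0\|_Q$. In (10), take $c_Q=\bar y_Q$ and $\theta_Q=\min(1,Y_Q/F_Q)$, with $\theta_Q=0$ if $F_Q=0$. Then
$$\|\mathbf u-\mathbf u^0\|_Q^2=|Q|(\bar y_Q-\bar u_Q^0)^2+\max(F_Q-Y_Q,0)^2\le\|\mathbf y-\mathbf u^0\|_Q^2,$$
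so $\mathbf u$ is feasible. By Lemma 1, $\|\mathbf u-\mathbf y\|_Q\le2Y_Q\le4\,\mathrm{TV}_Q(\mathbf y)$. Now (1) and (11) give $\mathrm{TV}(\mathbf u)\le(1+48M)\,\mathrm{TV}(\mathbf y)$.

This completes the proof of Proposition 3. ∎

## VI. Estimation in White Gaussian Noise

We now let $\mathbf u^0=\mathbf x+\sigma\mathbf z$, where $\mathbf z$ has independent standard Gaussian entries. A horizontal link is *falling* if the value of $\mathbf u^0$ at its right pixel is no larger than at its left pixel.

### A. Excess Length of Level Lines

*Proposition 4:* Let $Q$ be a $k\times k$ square in which every horizontal link is falling with probability at least $\kappa>0$. Suppose that $\mathbf x$ is nondecreasing along the rows of $Q$. There are $\epsilon,\gamma>0$, depending only on $\kappa$, such that the following holds with probability at least $1-(k+1)e^{-\gamma k}$.

Let $D\ge1$ be any integer. Let $J$ be any interval such that, for each $s\in J$, each row of $Q$ has more than $D$ pixels with $x_{ij}\le s$ and more than $D$ with $x_{ij}>s$. Let $\Lambda$ bound the increase of $\mathbf x$ over at most $2D+1$ consecutive links in a row of $Q$. Then every image $\mathbf u$ satisfies
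$$\mathrm{TV}_Q(\mathbf u)\ge(1+\epsilon)k|J|-\frac2D\|\mathbf u-\mathbf x\|_1-2\Lambda R(\mathbf u).\tag{12}$$
If $\kappa\ge0.495$, one may take $\epsilon=1/6$.

*Proof of Proposition 4, Part 1—Counting Paths:* We use a standard first-moment argument from first-passage percolation [7]. For row $i$ of $Q$ and $0\le j\le k$, let $\omega_i(j)=1$ if $j\in\{0,k\}$ or if the $j$th link of the row is falling. Otherwise let $\omega_i(j)=0$. We show that, with the stated probability,
$$\sum_{i=1}^k\omega_i(j_i)+\sum_{i=1}^{k-1}|j_{i+1}-j_i|\ge\epsilon k\quad\text{for all }j_1,\ldots,j_k\in\{0,\ldots,k\}.\tag{13}$$

For $0<\zeta<1$, we have $E\zeta^{\omega_i(j)}\le1-\kappa+\kappa\zeta$ and $\sum_{j\in\mathbb Z}\zeta^{|j|}=(1+\zeta)/(1-\zeta)$. The rows are independent. Applying Markov's inequality to each sequence and summing, we find that (13) fails with probability at most
$$(k+1)\left[\zeta^{-\epsilon}(1-\kappa+\kappa\zeta)\frac{1+\zeta}{1-\zeta}\right]^k.$$
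The bracket is less than one if we choose first $\zeta$ and then $\epsilon$ small. For $\kappa\ge0.495$, $\zeta=0.1$, and $\epsilon=1/6$, it is less than $0.995$.

*Proof of Proposition 4, Part 2—Level Lines:* Assume (13), and fix $s\in J$. In row $i$ of $Q$, let $j_i$ count the pixels where $\mathbf u\le s$, and let $h_i$ count the horizontal links on which $\mathbf u$ crosses $s$. At least $|j_{i+1}-j_i|$ vertical links cross $s$ between rows $i$ and $i+1$.

Call row $i$ *exceptional* if $h_i<1+\omega_i(j_i)$, and let $X(s)$ be the number of such rows. By (13), at least $(1+\epsilon)k-2X(s)$ links of $Q$ cross $s$. It remains to bound $\int_JX(s)\,ds$.

Let $d_i(s)$ count the pixels in row $i$ at which exactly one of $\mathbf u$ and $\mathbf x$ exceeds $s$. We have $\int\sum_id_i(s)\,ds\le\|\mathbf u-\mathbf x\|_1$. Rows with $d_i(s)>D$ thus contribute at most $\|\mathbf u-\mathbf x\|_1/D$ to the integral of $X$.

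Consider an exceptional row with $d_i(s)\le D$. By the choice of $J$, it contains a pixel with $\mathbf u\le s$ to the left of a pixel with $\mathbf u>s$. Hence $h_i=1$ and $\omega_i(j_i)=1$. The single crossing is upward and occurs at link $j_i$. That link is falling, so $\mathbf u$ reverses it.

Moreover, $\mathbf x$ crosses $s$ in this row at distance $d_i(s)\le D$ from that link. For a given reversed link, the levels $s$ with this property have measure at most $\Lambda$. These rows therefore contribute at most $\Lambda R(\mathbf u)$. Integrating over $J$ proves (12). ∎

Two examples show the effect. In both, $\sigma>0$ is fixed, $Q$ is the whole image, $R(\mathbf u)=0$, and the conclusion holds with probability tending to one.

- For the ramp $x_{ij}=j/n$, we have $\kappa\to1/2$ and may take $|J|=1-(2D+1)/n$. If $\|\mathbf u-\mathbf x\|_1=o(N)$, the choice $D=1+\lfloor\|\mathbf u-\mathbf x\|_1^{1/2}\rfloor$ gives $\mathrm{TV}(\mathbf u)\ge(7/6-o(1))\,\mathrm{TV}(\mathbf x)$.
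- For the sharp edge $x_{ij}=1_{\{j>n/2\}}$, take $J=(0,1)$ and $D=\lfloor n/3\rfloor$. Then $\mathrm{TV}(\mathbf u)\le\mathrm{TV}(\mathbf x)$ forces $\|\mathbf u-\mathbf x\|_1\ge\epsilon nD/2\asymp N$.

### B. ML Estimation of Smooth Images

Let $x_{ij}=g(j/n,i/n)$, where $g$ is continuously differentiable on $[0,1]^2$. We call $g$ *admissible* if, at some interior point, exactly one of its two partial derivatives vanishes.

Every nonconstant $g$ that depends on only one coordinate is admissible. So is every $g$ whose maximum is not attained on the border. Indeed, for small $a>0$, the function $g(\xi_1,\xi_2)-a\xi_1$ has an interior maximum, where $\nabla g=(a,0)$. The same applies to the minimum.

*Proposition 5:* Let $g$ be admissible. There are $c>0$ and $n_0$, depending only on $g$, such that the following holds with probability at least $1-e^{-cn}$ whenever $n\ge n_0$ and $\sigma\ge1/n$. Every image $\mathbf u$ with
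$$\mathrm{TV}(\mathbf u)\le(1+c)\,\mathrm{TV}(\mathbf x)\quad\text{and}\quad R(\mathbf u)\le S\le cN$$
satisfies
$$\frac1N\|\mathbf u-\mathbf x\|^2\ge c\min\left(1,\frac N{S^2}\right).$$
In particular, every merging evolution stopped when its TV is at most $\mathrm{TV}(\mathbf x)$ has mean squared error bounded away from zero.

*Proof:* We use (12) on a small square and show that little TV can be saved outside it.

After transposing and changing signs if necessary, assume that $\nabla g=(a,0)$ with $a>0$ at an interior point. Horizontal increments of $\mathbf x$ are at most $\sigma\max|\partial_1g|$. Proposition 4 therefore applies with $\kappa$ and $\epsilon$ depending only on $g$.

Fix $0<\eta<1/5$ with $(1+\epsilon)(1-5\eta)>1+2\eta$. Choose a closed interior square $B$, of side $\ell$, on which $|\partial_1g-a|\le\eta a$ and $|\partial_2g|\le\eta a$. Define $\beta>0$ by
$$6\beta=\bigl[(1+\epsilon)(1-5\eta)-1-2\eta\bigr]a\ell^2.$$
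Write $I(B)=\int_B(|\partial_1g|+|\partial_2g|)$, and let $I$ be the same integral over the unit square. Then $I(B)\le(1+2\eta)a\ell^2$ and $\mathrm{TV}(\mathbf x)/n\to I$.

Let $Q$ be a $k\times k$ square of pixels sampled in $B$, with $k=\lfloor\ell n\rfloor$. Put $b=\lceil\eta k\rceil$. Let $J$ be the open interval from the maximum of $\mathbf x$ on column $b$ of $Q$ to its minimum on column $k+1-b$. For large $n$,
$$|J|\ge\bigl[(1-\eta)(k+1-2b)-\eta k\bigr]a/n\ge(1-5\eta)ak/n.$$
For integers $1\le D<\eta k$, we may take $\Lambda=4aD/n$ in (12). This gives
$$\mathrm{TV}_Q(\mathbf u)\ge n\bigl(I(B)+6\beta-o(1)\bigr)-\frac2D\|\mathbf u-\mathbf x\|_1-\frac{8aDS}n.\tag{14}$$

Next, choose a smooth field $\psi=(\psi_1,\psi_2)$, compactly supported in $(0,1)^2\setminus B$, such that $|\psi_1|,|\psi_2|\le1$ and $\int\psi\cdot\nabla g\ge I-I(B)-\beta$. Summing over the links, define
$$\Psi(\mathbf v)=\sum\psi_1(\tfrac jn,\tfrac in)(v_{i,j+1}-v_{ij})+\sum\psi_2(\tfrac jn,\tfrac in)(v_{i+1,j}-v_{ij}).$$
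Links in $Q$ have weight zero, so $\mathrm{TV}(\mathbf u)-\mathrm{TV}_Q(\mathbf u)\ge\Psi(\mathbf u)$. Summation by parts gives $|\Psi(\mathbf u-\mathbf x)|\le C\|\mathbf u-\mathbf x\|_1/n$, where $C$ depends only on $\psi$. Also, $\Psi(\mathbf x)/n\to\int\psi\cdot\nabla g$. Combining these facts with (14), we obtain, for large $n$,
$$\mathrm{TV}(\mathbf u)\ge\mathrm{TV}(\mathbf x)+4\beta n-\frac{C+2}D\|\mathbf u-\mathbf x\|_1-\frac{8aDS}n.\tag{15}$$

Let $c_1=\min(\eta\ell/2,\beta/(8a))$ and $D=\lfloor c_1M\rfloor$, where $M=\min(n,N/S)$. If $S\le c_1N$ and $n$ is large, then $1\le D<\eta k$ and $D\ge c_1M/2$. The last term in (15) is at most $\beta n$.

For small enough $c$, the hypothesis gives $\mathrm{TV}(\mathbf u)\le\mathrm{TV}(\mathbf x)+2\beta n$. Hence
$$\|\mathbf u-\mathbf x\|\ge\frac{\|\mathbf u-\mathbf x\|_1}n\ge\frac{\beta c_1M}{2(C+2)}.$$
Since $M^2/N=\min(1,N/S^2)$, the proposition follows. ∎

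To see that this bound is sharp, we use the following consequence of [2, Theorem 2.1]. If $\sigma$ is fixed and $\mathrm{TV}(\mathbf x)\le\nu=O(n)$, the exact solution $\hat{\mathbf x}$ of (2) satisfies
$$\frac1NE\|\hat{\mathbf x}-\mathbf x\|^2=O(N^{-1/2}\log^3N).\tag{16}$$

*Corollary 2:* Fix an admissible $g$ and $\sigma>0$, and let $\nu=\mathrm{TV}(\mathbf x)$. Let $n$ be large and $0\le S\le N^{3/4}/\log^2N$. Among estimates with $\mathrm{TV}(\mathbf u)\le\nu$ and $R(\mathbf u)\le S$, the smallest mean squared error has order $\min(1,N/S^2)$. This order is attained by an estimate that uses only $\mathbf u^0$, $\nu$, and $S$.

*Proof:* The lower bound is Proposition 5. For $S\le n$, the constant image $\bar u^0$ has error $O(1)$. For $S>n$, apply Lemma 2 to $\hat{\mathbf x}$ with $h=\nu/S$. The result is feasible, has at most $S$ reversals, and differs from $\hat{\mathbf x}$ by $O(n/S)$ at each pixel. In the stated range of $S$, the right-hand side of (16) is $O(N/S^2)$. ∎

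Under the true TV constraint, consistency is thus possible exactly when $S/\sqrt N\to\infty$. Reaching the rate $N^{-1/2}$ takes $N^{3/4}$ splits, up to logarithms.

### C. Arbitrary Stopping Rules

Our last result needs no constraint on the TV of the merging estimate.

*Proposition 6:* Let $x_{ij}=\phi(j/n)$, where $\phi$ is continuously differentiable, nondecreasing, zero on $[0,1/3]$, and one on $[2/3,1]$. Let $\sigma=1/n$ and $\nu=\mathrm{TV}(\mathbf x)=n$. There are $c,C>0$ such that, for large $n$:

1. The solution of (2) satisfies $E\|\hat{\mathbf x}-\mathbf x\|^2\le C\sigma^2n\log n$.
2. With probability at least $1-e^{-cN}$, every $\mathbf u$ with $R(\mathbf u)\le cN$ satisfies $\|\mathbf u-\mathbf x\|^2\ge c\sigma^2N$.

*Proof:* Put $\mathbf e=\hat{\mathbf x}-\mathbf x$ and $b=\lfloor n/3\rfloor$. In each row, the variation of $\hat{\mathbf x}$ is at least the difference between its means over the last $b$ and the first $b$ pixels. Its total horizontal variation is therefore at least
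$$n-\|\mathbf e\|_1/b\ge n-6\|\mathbf e\|.$$
Since $\mathrm{TV}(\hat{\mathbf x})\le n$, its vertical variation, which equals that of $\mathbf e$, is at most $6\|\mathbf e\|$.

Let $\Pi$ replace each column by its mean. Let $Z$ be the largest absolute partial sum of $\mathbf z-\Pi\mathbf z$ down a column. The image $\hat{\mathbf x}$ is the projection of $\mathbf u^0$ onto a convex set containing $\mathbf x$. Using this fact and summing by parts in each column, we get
$$\|\mathbf e\|^2\le\sigma\langle\mathbf z,\mathbf e\rangle\le\sigma\bigl(\|\Pi\mathbf z\|+6Z\bigr)\|\mathbf e\|.$$
Here $E\|\Pi\mathbf z\|^2=n$. Also $EZ^2=O(n\log n)$, since $Z$ is the largest absolute value of $N$ centered Gaussian variables of variance at most $n$. This proves the first claim.

For the second claim, note that $\phi'\ge1$ on some interval. There are therefore $\Omega(N)$ disjoint horizontal links across which $\mathbf x$ increases by between $\sigma$ and $\sigma\max\phi'$. They are falling independently, with probabilities bounded away from zero. By Hoeffding's inequality, $\Omega(N)$ of them are falling, except with probability $e^{-\Omega(N)}$.

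If $c$ is small, $\mathbf u$ reverses at most half of these falling links. Across each of the others, $\mathbf u$ does not increase, so the two pixels contribute at least $\sigma^2/2$ to $\|\mathbf u-\mathbf x\|^2$. ∎

Propositions 5 and 6 together give Table II.

## VII. Conclusions and Future Research Directions

We have shown that the 1-D exactness results of [9] have no constant-factor analogue in 2-D for any merging evolution. In the worst case, the SIDE is optimal among such evolutions up to constants, but so is a suitable fade of the data. We also found the sharp tradeoff between splits and accuracy for all three problems, and for TV-constrained estimation of admissible smooth images.

These results are asymptotic, and we have not optimized the constants. They do not contradict the experiments of [9], which use particular images and other stopping rules than the TV constraint.

Three questions remain. First, our upper bounds with splits start from an exact solution. They show what a budget of splits permits, but they do not provide a fast evolution that uses it well. Second, Proposition 5 does not cover a diagonal ramp. Third, at a fixed noise level, our lower bound for smooth images requires a TV close to the true one. We have not determined whether the SIDE, stopped at the best possible time, attains the minimax rate over all images of bounded variation.

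## Appendix

### Proof of Two Auxiliary Lemmas

The first lemma is a standard discrete Sobolev and trace inequality.

*Lemma 1:* Let $Q$ be a rectangle of aspect ratio at most two, and let $\mathbf v=(\mathbf y-\bar y_Q)1_Q$. Then
$$\|\mathbf v\|\le2\,\mathrm{TV}_Q(\mathbf y),\qquad\mathrm{TV}(\mathbf v)\le9\,\mathrm{TV}_Q(\mathbf y).$$

*Proof:* Suppose that $Q$ has $a$ rows and $b$ columns. Let $H_i$ and $V_j$ be the variations of $\mathbf y$ along row $i$ and column $j$ of $Q$, with sums $H$ and $V$.

Averaging $|y_{ij}-y_{i'j'}|\le H_i+V_{j'}$ over $(i',j')\in Q$ gives $|v_{ij}|\le H_i+V/b$. Hence
$$\sum_i\max_j|v_{ij}|\le H+aV/b\le2\,\mathrm{TV}_Q(\mathbf y).$$
The same bound holds for the sum of the column maxima. The product of these two sums bounds $\|\mathbf v\|^2$.

The links leaving $Q$ through any one side contribute at most $2\,\mathrm{TV}_Q(\mathbf y)$ to $\mathrm{TV}(\mathbf v)$. The links inside $Q$ contribute $\mathrm{TV}_Q(\mathbf y)$. ∎

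The second lemma quantizes an image so that few reversals remain and the TV does not increase.

*Lemma 2:* Let $W$ be the sum of $|y_p-y_q|$ over the links reversed by $\mathbf y$. For every $h>0$, there is an image $\mathbf y'$ with
$$\mathrm{TV}(\mathbf y')\le\mathrm{TV}(\mathbf y),\qquad\|\mathbf y'-\mathbf y\|_\infty\le2h,\qquad R(\mathbf y')\le W/h.$$

*Proof:* Cover the range of $\mathbf y$ by $K$ consecutive half-open bins of length $h$, starting at $y_{\min}$. Let $A(s)$ count the links on which $\mathbf y$ crosses level $s$, and let $A'(s)$ count the reversed links among them. If $s_l$ is uniformly distributed in bin $l$, then
$$\sum_lEA(s_l)=\mathrm{TV}(\mathbf y)/h,\qquad\sum_lEA'(s_l)=W/h.$$

Now minimize the second sum over the distributions of the $s_l$, keeping the first sum at most $\mathrm{TV}(\mathbf y)/h$. The pair $(A,A')$ takes finitely many values in each bin. Retaining one level for each value gives a finite linear program in nonnegative variables, with $K$ equalities and one inequality.

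At an optimal vertex, at most $K+1$ probabilities are nonzero. Thus all but at most one of the $s_l$ are deterministic. Discard the exception, and set
$$y_p'=y_{\min}+h\,\#\{l:s_l<y_p\}.$$

Then $\mathrm{TV}(\mathbf y')=h\sum_lA(s_l)\le\mathrm{TV}(\mathbf y)$. If $y_p$ lies in bin $l$, the count is between $l-2$ and $l$, so $|y'_p-y_p|\le2h$.

Finally, $\mathbf y'$ is a nondecreasing function of $\mathbf y$. Every link that it reverses is therefore reversed by $\mathbf y$ and crosses some retained $s_l$. Hence $R(\mathbf y')\le\sum_lA'(s_l)\le W/h$. ∎
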